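\documentclass[abstract,10pt]{scrartcl}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tx}{\tilde{x}}

\title{The exact price of measurement noise in extremum seeking control of concave objective functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best possible robustness of extremum seeking control against bounded measurement noise. The plant is a single integrator in~$\R^N$, and the objective function is concave with a Lipschitz gradient and a unique maximizer. Consider any causal scheme that, without noise, locates the maximizer of every smooth strongly concave function with bounded Hessian while probing with amplitude at most~$a$. Noise of asymptotic size~$\eps$ can hold such a scheme near any point from which a step of length~$a$ gains less than~$2\eps$. The resulting lower bound on the asymptotic loss is exact, except possibly at the noise levels where it jumps. It is approached, for all objective functions and noise levels at once, by smooth periodic loops with one state and an exponential in front of the demodulator. These loops satisfy a global practical input-to-state stability estimate at a finite frequency. For $\mu$-strongly concave functions, the optimal error grows with the noise level at the rate~$2/(\mu a)$ in every dimension. In contrast, loops that start with~$K$ linear demodulators and are unbiased on quadratic functions lose a factor of order~$\sqrt{N/(1+\ln K)}$ in the high-frequency limit. The optimal loops use a dither path of length exponential in~$N$. We show that no causal controller with the same amplitude can recover to a dimension-free error without such a path.
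\end{abstract}

\section{Introduction}\label{sec:intro}

An extremum seeking controller steers a system to the maximizer of a function that is known only through real-time measurements. Most controllers perturb the state by a dither signal and correlate the measured value with the perturbation. Stability theorems are available for small dither signals~\cite{KW,TNM}, for dither signals that overpower unstable dynamics~\cite{ZSK}, for Lie bracket approximations~\cite{DSEJ}, and for Newton-based updates~\cite{GKN}. Some of them are global~\cite{AP}. All these methods infer a slope from small differences of measured values, so their behavior under measurement noise is a basic concern.

Several kinds of noise have been studied. Stochastic noise is treated in~\cite{SS} and differentiable noise in~\cite{Sch}. Properties related to input-to-state stability (ISS) are derived for Lie bracket approximations in~\cite{LEM}, and recent estimates cover delays~\cite{LZS} and event-triggered updates~\cite{ROKJ}. Our starting point is the work of Suttner and Dashkovskiy~\cite{SD}. They keep the amplitude~$a$ of the state oscillation fixed and let the frequency grow. For arbitrary $L_\infty$-disturbances, including those that resonate with the dither, they show that ISS of an averaged system gives a semi-global and practical ISS estimate for the center of the oscillation. Their simulations show that a larger~$a$ improves robustness at the expense of accuracy. Each of these results analyzes a particular controller. They leave open whether the trade-off can be avoided, and what the smallest possible ISS gain is.

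We answer both questions for a single integrator and a concave objective function~$\psi$ with a Lipschitz gradient and a unique maximizer. The answer is the function
\begin{equation}\label{eq:Gamma}
\Gamma_\psi(\eps)\ :=\ \sup\Big\{\max\psi-\psi(x)\ \Big|\ \max_{|x'-x|\le a}\psi(x')-\psi(x)<2\eps\Big\}.
\end{equation}
Every causal scheme that works without noise and with amplitude~$a$, in the sense of Definition~\ref{def:scheme}, has a worst-case asymptotic loss of at least~$\Gamma_\psi(\eps)$ at noise level~$\eps$ (Theorem~\ref{thm:lower}). One sequence of smooth periodic controllers, which depends neither on~$\psi$ nor on~$\eps$, attains this bound at every continuity point of~$\Gamma_\psi$ (Theorem~\ref{thm:optimal}). The estimate behind this result is explicit and global, and it holds at a finite frequency (Theorem~\ref{thm:iss}). Semi-globally, it persists under an unknown drift and under input disturbances. For $\mu$-strongly concave functions, the product of the noise-free accuracy and the growth rate of the error in~$\eps$ is at best~$2/\mu$ (Theorem~\ref{thm:tradeoff}).

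The new controller applies a nonlinearity \emph{before} demodulation, and this order matters. Suppose that a loop first correlates the measurement with~$K$ periodic signals and is unbiased on quadratic functions. Whatever it does with the correlations, its gain in the high-frequency limit is at least of order~$\sqrt{N/(1+\ln K)}/(\mu a)$ (Theorem~\ref{thm:linear}). For the loop of~\cite{SD}, the worst resonance under the best dither signals is governed by the projection constant of Euclidean $N$-space, which is about~$\sqrt{2N/\pi}$. The dimension-free gain also has a cost. Our dither path is exponentially long in~$N$, and Proposition~\ref{prop:speed} shows that this is necessary.

Several ingredients come from other work. Lower bounds by indistinguishable objective functions are standard in optimization~\cite{NY}. Admissible noise levels and dimension factors for zeroth-order methods are studied in~\cite{RL,BCCS,Log}. There the algorithm stops after finitely many queries, so the size of a persistent oscillation plays no role. That vanishing step sizes destroy the robustness of direct search is observed in~\cite{MSM}. A differentiator that is optimal for all noise levels at once is given in~\cite{SH}. Moving toward a weighted mean of samples is the idea of the mean shift~\cite{FH}. Exponential weights, also over past positions, are used in consensus-based optimization~\cite{PTTM,TW}, and for steep weights our filter resembles the peak holder of~\cite{DL}. The geometric facts in Section~\ref{sec:limits} go back to~\cite{Gr,BF}. To our knowledge, the exact gain~\eqref{eq:Gamma}, its attainment by a smooth feedback loop, and the bound for general linear demodulation are new.

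Sections~\ref{sec:notation} and~\ref{sec:notions} fix the notation and the notions of robustness. The lower bounds are stated in Section~\ref{sec:limits} and the optimal controller in Section~\ref{sec:esc}. Section~\ref{sec:examples} treats strongly concave functions, nonconcave functions, and the unicycle. The longer proofs are collected in the appendix.

\section{Notation and Definitions}\label{sec:notation}

We write~$\langle\cdot,\cdot\rangle$ and~$|\cdot|$ for the Euclidean inner product and norm on~$\R^N$, and~$B(x,r)$ for the closed ball with center~$x$ and radius~$r$. Components of vectors carry superscripts. For~$s\in\R$, put~$s_+:=\max\{s,0\}$. For a bounded measurable signal~$d$, let~$\|d\|$ be its essential supremum norm and let
\[
\|d\|_{\mathrm a}\ :=\ \lim_{t\to\infty}\operatorname*{ess\,sup}_{s\ge t}|d(s)|
\]
be its \emph{asymptotic size}. The class~$\mathcal K_\infty$ consists of the increasing homeomorphisms of~$[0,\infty)$.

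Let~$\mathcal C$ be the set of concave, differentiable functions on~$\R^N$ that have a globally Lipschitz gradient and exactly one maximizer. Their superlevel sets are compact. For a function named~$\psi$, we denote the maximizer by~$x_*$, the maximum by~$y_*$, and a Lipschitz constant of the gradient by~$c_1$. The maximizer of a function named~$\phi$ is~$x_\phi$.

For~$\mu>0$, we call~$\psi$ \emph{$\mu$-strongly concave} if~$\psi+\mu|\cdot|^2/2$ is concave. In this case
\begin{equation}\label{eq:strong}
\frac{\mu}{2}|x-x_*|^2\ \le\ y_*-\psi(x)\ \le\ \frac{1}{2\mu}|\nabla\psi(x)|^2 .
\end{equation}
Let~$\mathcal S\subset\mathcal C$ consist of the smooth functions with bounded Hessian that are $\mu$-strongly concave for some~$\mu>0$. Let~$\mathcal Q_\mu\subset\mathcal S$ consist of the functions~$y_*-\mu|x-x_*|^2/2$ with arbitrary~$x_*$ and~$y_*$.

Finally, let~$\lambda_N$ be~$N$ times the mean of~$|p^1|$ over the unit sphere. This is the projection constant of Euclidean $N$-space~\cite{Gr}. We have~$\lambda_1=1$, $\lambda_2=4/\pi$, $\lambda_N>2$ for~$N\ge6$, and~$\lambda_N\sim\sqrt{2N/\pi}$ as~$N\to\infty$.

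\section{Robustness notions}\label{sec:notions}

We consider the system
\begin{equation}\label{eq:plant}
\dot x(t)\ =\ \mathrm u(t),\qquad \hat y(t)\ =\ \psi(x(t))+d(t)
\end{equation}
on~$\R^N$, where~$d$ is a bounded measurable disturbance. The amplitude~$a>0$ is fixed from now on.

\begin{defn}\label{def:controller}
A \emph{controller} is any causal rule that assigns to the measured signal~$\hat y$ a locally integrable input~$\mathrm u$ and an $\R^N$-valued signal~$\Delta$. A \emph{solution} is a collection of signals on~$[0,\infty)$ that satisfies this rule and~\eqref{eq:plant}. Its \emph{center} is~$\tx:=x-\Delta$.
\end{defn}

The signal~$\Delta$ is the part of the motion that the controller regards as probing. In~\cite{SD}, it is the periodic oscillation that is removed by a change of coordinates. We impose no continuity, no dimension, and no structure on the rule. Since extremum seeking results are usually practical, we work with sequences of controllers. A single controller is a constant sequence.

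\begin{defn}\label{def:scheme}
A sequence of controllers, indexed by~$j$, is a \emph{scheme of amplitude~$a$} if the following holds for every~$\phi\in\mathcal S$, every~$\nu>0$, and all sufficiently large~$j$. With objective function~$\phi$ and~$d=0$, the $j$th controller has a solution such that
\[
\limsup_{t\to\infty}|\Delta(t)|\le a\qquad\text{and}\qquad\limsup_{t\to\infty}|\tx(t)-x_\phi|\le\nu .
\]
\end{defn}

This condition concerns only the undisturbed loop. In particular, a controller may enlarge its amplitude when it suspects noise.

\begin{defn}\label{def:gain}
The \emph{gain} of a sequence of controllers for~$\psi\in\mathcal C$ and~$\eps\ge0$ is
\[
G_\psi(\eps)\ :=\ \limsup_{j\to\infty}\ \sup\ \limsup_{t\to\infty}\big(y_*-\psi(\tx(t))\big),
\]
where the supremum is over all solutions of the $j$th controller with~$\|d\|_{\mathrm a}\le\eps$.
\end{defn}

\begin{rem}
An ISS estimate that holds from all initial times and states bounds the gain in this sense, because it can be restarted at a late time. The asymptotic size~$\|d\|_{\mathrm a}$ is essential for our lower bound. If only~$\|d\|$ mattered, a controller could explore once and then trust its data forever.
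\end{rem}

For~$\psi\in\mathcal C$, define
\[
M(x)\ :=\ \max_{x'\in B(x,a)}\psi(x').
\]
This function is concave and hence continuous. We call~$x$ an \emph{$\eps$-stall point} if~$M(x)-\psi(x)<2\eps$. Thus~$\Gamma_\psi(\eps)$ in~\eqref{eq:Gamma} is the supremum of the loss~$y_*-\psi$ over all $\eps$-stall points. We set~$\Gamma_\psi(0):=0$. The function~$\Gamma_\psi$ is nondecreasing with values in~$[0,\infty]$.

\begin{lem}\label{lem:Gamma}
Let~$\psi\in\mathcal C$.
\begin{enumerate}[label=(\alph*)]
\item We have~$\Gamma_\psi(\eps)\ge2\eps$, with equality for all sufficiently small~$\eps$.
\item $\Gamma_\psi$ is finite everywhere if and only if~$|\nabla\psi(x)|\to\infty$ as~$|x|\to\infty$.
\item If~$\psi$ is $\mu$-strongly concave, then~$\Gamma_\psi(\eps)\le\frac\mu2\big(\frac{2\eps}{\mu a}+\frac a2\big)^2$. Equality holds if~$\psi\in\mathcal Q_\mu$ and~$\eps\ge\mu a^2/4$.
\end{enumerate}
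\end{lem}

\begin{proof}
(a) Every point with loss less than~$2\eps$ is a stall point, which gives the inequality. If~$|x-x_*|\le a$, then~$M(x)=y_*$. If~$|x-x_*|>a$, then concavity on the segment from~$x$ to~$x_*$ shows that~$M(x)-\psi(x)\ge y_*-\max_{|z-x_*|=a}\psi(z)>0$. So there are no other stall points when~$\eps$ is small.

(b) This follows from~$a|\nabla\psi|-c_1a^2/2\le M-\psi\le a|\nabla\psi|$ and the compactness of the superlevel sets.

(c) Let~$x'$ maximize~$\psi$ on~$B(x,a)$. If~$x'\ne x_*$, then~$|x'-x|=a$ and~$\nabla\psi(x')$ is a positive multiple of~$x'-x$. Hence
\begin{equation}\label{eq:kkt}
a|\nabla\psi(x')|+\mu a^2/2\ \le\ M(x)-\psi(x)\qquad\text{if }x'\ne x_* ,
\end{equation}
and this also holds with~$\mu=0$ for every~$\psi\in\mathcal C$. By~\eqref{eq:strong}, the loss at a stall point is therefore at most
\[
2\eps+\frac1{2\mu}\Big(\frac{2\eps}a-\frac{\mu a}2\Big)^2\ =\ \frac\mu2\Big(\frac{2\eps}{\mu a}+\frac a2\Big)^2 .
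\]
If~$x'=x_*$, the loss is less than~$2\eps$. For~$\psi\in\mathcal Q_\mu$ and~$|x-x_*|\ge a$, we have~$M(x)-\psi(x)=\mu a(|x-x_*|-a/2)$, which gives the equality.
\end{proof}

\section{Limits of Robustness}\label{sec:limits}

The first bound applies to all controllers.

\begin{thm}\label{thm:lower}
Consider a scheme of amplitude~$a$. Let~$\psi\in\mathcal C$ and~$\eps,\nu>0$, and let~$z$ be an $\eps$-stall point of~$\psi$. For all sufficiently large~$j$, the $j$th controller has a solution with~$\|d\|_{\mathrm a}\le\eps$ and~$\limsup_{t\to\infty}|\tx(t)-z|\le2\nu$. Consequently,
\[
G_\psi(\eps)\ \ge\ \Gamma_\psi(\eps)\qquad\text{for all }\psi\in\mathcal C\text{ and }\eps\ge0 .
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. The disturbance cuts off the graph of~$\psi$ at the height~$\psi(z)$, so the controller sees noise-free data of another admissible function. By Lemma~\ref{lem:Gamma}(b), no scheme of amplitude~$a$ has a finite gain at all noise levels unless the gradient of~$\psi$ is radially unbounded. Such a growth condition is assumed in the ISS theorems of~\cite{SD}.

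Next we consider the usual architecture. Let~$U\colon\R\to B(0,1)$ be Lipschitz and $1$-periodic, and let~$x=\tx+aU(\omega t)$. Let the vector~$\xi$ consist of~$\tx$ and of any finite number of controller states. A loop has \emph{$K$ linear demodulators}, $K\ge1$, if
\begin{equation}\label{eq:lin}
\dot\xi\ =\ f_0(\omega t,\xi)+\hat y\sum_{i=1}^Kv_i(\omega t)\,f_i(\xi).
\end{equation}
Here the scalar signals~$v_i$ and the map~$f_0$ are measurable and $1$-periodic in time, the~$v_i$ are bounded, and~$f_0,\dots,f_K$ are locally bounded and locally Lipschitz in~$\xi$, uniformly in time. The Newton-based loop of~\cite{GKN} has this form with~$K=O(N^2)$. The loop of~\cite{SD} is
\begin{equation}\label{eq:SD}
\mathrm u\ =\ a\omega\,U'(\omega t)+\frac1a\,v(\omega t)\,(\hat y-\eta),\qquad\dot\eta\ =\ h\,(\hat y-\eta),
\end{equation}
where~$h>0$ and~$v$ is $\R^N$-valued with zero mean. It has the form~\eqref{eq:lin} with~$K=N+1$.

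For a resonant disturbance~$d(t)=d_0(\omega t)$ with $1$-periodic~$d_0$, the \emph{averaged system} of~\eqref{eq:lin} is
\begin{equation}\label{eq:avg}
\dot{\bar\xi}\ =\ \int_0^1f_0(\tau,\bar\xi)\dd\tau+\sum_{i=1}^Kf_i(\bar\xi)\int_0^1v_i(\tau)\big(\psi(\bar x+aU(\tau))+d_0(\tau)\big)\dd\tau ,
\end{equation}
where~$\bar x$ is the component of~$\bar\xi$ that corresponds to~$\tx$. We call the loop \emph{unbiased on~$\mathcal Q_\mu$} if, for every~$\psi\in\mathcal Q_\mu$ and~$d_0=0$, system~\eqref{eq:avg} has an equilibrium with~$\bar x=x_*$.

\begin{thm}\label{thm:linear}
Let~\eqref{eq:lin} be unbiased on~$\mathcal Q_\mu$. Let~$\psi\in\mathcal Q_\mu$ and~$\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item There is~$d_0$ with~$\|d_0\|\le\eps$ for which~\eqref{eq:avg} has an equilibrium with
\[
|\bar x-x_*|\ \ge\ \sqrt{\frac{N}{\e\,(1+\ln K)}}\ \frac{\eps}{\mu a}.
\]
\item For the loop~\eqref{eq:SD}, the square root can be replaced by~$\lambda_N$. No larger constant is valid for all~$U$ and~$v$.
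\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:linear}.

\begin{rem}
Let~$\xi_0$ be one of these equilibria. At~$\xi_0$, the time integral of the right-hand side of~\eqref{eq:lin} is~$O(1/\omega)$. By Gronwall's lemma, the solution from~$\xi_0$ stays arbitrarily close to~$\xi_0$ on any prescribed time interval once~$\omega$ is large. Hence Theorem~\ref{thm:linear} bounds from below the gain, measured in distance, of every semi-global practical ISS estimate of the type proved in~\cite{SD}. The fact that~$\lambda_N<2$ for~$N\le5$ does not conflict with Theorem~\ref{thm:lower}, which requires an unbiased center for all of~$\mathcal S$.
\end{rem}

The last bound again applies to all controllers. It shows what is needed to remove the dimension.

\begin{prop}\label{prop:speed}
Consider a solution of any controller for~$\phi\in\mathcal Q_\mu$ and~$d=0$. Suppose that, on a compact time interval~$J$, the path of~$x$ lies in a ball of radius~$a$ and has length at most~$La$. Put~$P:=\lceil L\sqrt N\rceil+1$. For every~$\eps>0$, there is~$\psi\in\mathcal Q_\mu$ such that, up to the end of~$J$, the same signals solve the loop for~$\psi$ with a disturbance~$d$, and
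\[
|d(t)|\le\eps,\qquad|x(t)-x_*|\ \ge\ \frac13\sqrt{\frac N{1+\ln P}}\ \frac\eps{\mu a}-a\qquad\text{for all }t\in J .
\]
\end{prop}

The proof is in Appendix~\ref{app:linear}. Suppose that~$\eps\ge\mu a^2$, and that the error must fall to~$C\eps/(\mu a)$ within the time~$|J|$ after the noise has dropped to the level~$\eps$. Then Proposition~\ref{prop:speed} forces~$P\ge\exp\big(N/(9(C+1)^2)-1\big)$.

\section{Extremum Seeking Control}\label{sec:esc}

In this section we also allow a locally Lipschitz drift~$F_0$ and a bounded measurable input disturbance~$d_{\mathrm u}$:
\begin{equation}\label{eq:plant2}
\dot x\ =\ F_0(x)+\mathrm u+d_{\mathrm u},\qquad\hat y\ =\ \psi(x)+d .
\end{equation}
With parameters~$h,\beta,\omega>0$, the control law is
\begin{equation}\label{eq:law}
\mathrm u\ =\ a\omega\,U'(\omega t)+h\,a\,U(\omega t)\,E,\qquad\dot\eta\ =\ \frac h\beta\,(E-1),\qquad E\ :=\ \e^{\beta(\hat y-\eta)} .
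\end{equation}
If the exponential is replaced by its first-order Taylor polynomial, we recover the structure~\eqref{eq:SD} with~$v=h\beta a^2U$, up to the open-loop term~$haU(\omega t)$.

\begin{assum}\label{ass:dither}
The map~$U\colon\R\to B(0,1)$ is Lipschitz and $1$-periodic. There are a nonempty finite set~$Q\subset B(0,1)$ and~$\theta\in(0,1]$ such that~$U$ equals each~$q\in Q$ on a subset of~$[0,1]$ of measure at least~$\theta$. Moreover,~$\omega\ge4h/\delta$ for some~$\delta\in(0,1]$.
\end{assum}

For any~$Q$, one can achieve~$\theta=1/(2|Q|)$ by resting at the points of~$Q$ for half of the period. We put
\[
\kappa\ :=\ \frac1\beta\ln\frac{12}\theta,\qquad M_Q(x)\ :=\ \max_{q\in Q}\ \min_{|r|\le\delta a}\ \psi(x+aq+r).
\]
In the coordinate~$\tx:=x-aU(\omega t)$, the closed loop reads
\begin{equation}\label{eq:center}
\dot{\tx}\ =\ hE\,(x-\tx)+b,\qquad b\ :=\ F_0(x)+d_{\mathrm u}.
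\end{equation}
We measure the distance from the optimum by
\[
\ell(t)\ :=\ \max\big\{y_*-\psi(\tx(t)),\ |\eta(t)-y_*|\big\}.
\]

\begin{rem}
The filter equation is equivalent to
\begin{equation}\label{eq:filter}
\frac{\mathrm d}{\mathrm dt}\e^{\beta\eta}\ =\ h\big(\e^{\beta\hat y}-\e^{\beta\eta}\big).
\end{equation}
For~$b=0$, the product~$\e^{\beta\eta}\tx$ solves the same linear equation with input~$\e^{\beta\hat y}x$. Hence~$\eta$ is a soft maximum of the recent measurements, and~$\tx$ is the corresponding weighted mean of the recent positions. In a linear loop, the noise at all probing points adds up in the correlation. Here the noise can only shift the weight among the points whose values are within about~$2\|d\|$ of the best one.
\end{rem}

The following estimate is the core of the analysis. It involves no averaging and no passage to a limit.

\begin{prop}\label{prop:key}
Let Assumption~\ref{ass:dither} hold, and let~$\psi$ be continuously differentiable with maximum~$y_*$. Let~$\eps,\sigma,g\ge0$ be such that, for all~$x\in\R^N$ and all~$x'\in B(x,a)$,
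\begin{align}
\psi(x')\ &\le\ \psi(x)+\langle\nabla\psi(x),x'-x\rangle+\sigma,\label{eq:defect}\\
M_Q(x)\ &\ge\ \min\{\psi(x),y_*-g\}+2\eps+\sigma+\kappa.\label{eq:H}
\end{align}
Consider a trajectory of~\eqref{eq:plant2},~\eqref{eq:law} on an interval~$[t_0,t]$ on which, almost everywhere,
\begin{equation}\label{eq:small}
|d|\le\eps,\qquad|b|\le ah,\qquad2\beta\,|\nabla\psi(\tx)|\,|b|\le h .
\end{equation}
Then~$\ell(t)\le\big(9\,\ell(t_0)-h(t-t_0)/\beta\big)_++g+2/\beta$.
\end{prop}

The proof is in Appendix~\ref{app:key}. For concave~$\psi$ and a fine set~$Q$, the number~$g$ can be taken from~\eqref{eq:Gamma}.

\begin{thm}\label{thm:iss}
Let Assumption~\ref{ass:dither} hold with~$\delta<1/2$, and let every point of~$B(0,1)$ be within distance~$\delta$ of~$Q$. Let~$\psi\in\mathcal C$ and put
\[
\alpha(\eps)\ :=\ \frac{\eps+\kappa/2+c_1\delta^2a^2}{1-2\delta}.
\]
\begin{enumerate}[label=(\alph*)]
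\item Let~$F_0=0$ and~$d_{\mathrm u}=0$. For every bounded~$d$, every initial time~$t_0$, and every initial state, the trajectory exists for all~$t\ge t_0$ and satisfies
\begin{equation}\label{eq:iss}
\ell(t)\ \le\ \Big(9\,\ell(t_0)-\frac h\beta(t-t_0)\Big)_++\Gamma_\psi\big(\alpha(\|d\|)\big)+\frac2\beta .
\end{equation}
\item Let~$F_0$ be locally Lipschitz, and let~$\rho,\eps,\eps_{\mathrm u}>0$ with~$\Gamma_\psi(\alpha(\eps))<\infty$. There is~$h_0$ such that the conclusion of~(a) holds whenever~$h\ge h_0$, $\omega\ge4h/\delta$, $\ell(t_0)\le\rho$, $\|d\|\le\eps$, and~$\|d_{\mathrm u}\|\le\eps_{\mathrm u}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:iss}. For an integer~$j\ge3$, we now choose~$\delta=1/j$, a set~$Q$ as in Theorem~\ref{thm:iss}, a corresponding dither~$U$, and
\begin{equation}\label{eq:tuning}
h=1,\qquad\omega=4j,\qquad\beta=j\ln(12/\theta),\qquad\eta(0)=0,\qquad\Delta(t)=aU(\omega t).
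\end{equation}
This defines a sequence of controllers for~\eqref{eq:plant} that depends only on~$N$ and~$a$. We arrive at the main result.

\begin{thm}\label{thm:optimal}
The controllers~\eqref{eq:law},~\eqref{eq:tuning} form a scheme of amplitude~$a$, and
\[
\Gamma_\psi(\eps)\ \le\ G_\psi(\eps)\ \le\ \inf_{\eps'>\eps}\Gamma_\psi(\eps')\qquad\text{for all }\psi\in\mathcal C\text{ and }\eps\ge0 .
\]
Thus, for every~$\psi\in\mathcal C$ and every continuity point~$\eps$ of~$\Gamma_\psi$, this scheme has the smallest gain among all schemes of amplitude~$a$, and this gain is~$\Gamma_\psi(\eps)$.
\end{thm}

\begin{proof}
Let~$\|d\|_{\mathrm a}\le\eps$. We apply~\eqref{eq:iss} from a time after which~$|d|\le\eps+1/j$ almost everywhere. This gives~$\limsup_t\ell(t)\le\Gamma_\psi(\alpha(\eps+1/j))+2/\beta$ for every solution. Since~$\kappa=\delta=1/j$ and~$\beta\ge j$, we have~$\alpha(\eps+1/j)\to\eps$ and~$2/\beta\to0$ as~$j\to\infty$. This proves the upper bound. For~$\eps=0$, the upper bound is zero by Lemma~\ref{lem:Gamma}(a). Together with~\eqref{eq:strong} and~$|\Delta|\le a$, this shows that the sequence is a scheme of amplitude~$a$. The lower bound and the last statement follow from Theorem~\ref{thm:lower}.
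\end{proof}

Since~$\Gamma_\psi$ is monotone, at most countably many noise levels are excluded.

\section{Examples}\label{sec:examples}

\subsection{Strongly concave functions}

Here we state the trade-off for the physical state~$x$, without reference to a center. Fix~$\mu>0$. A sequence of controllers has \emph{accuracy~$a$} if, for every $\mu$-strongly concave~$\phi\in\mathcal S$, every~$\nu>0$, and all large~$j$, the undisturbed loop has a solution with~$\limsup_t|x(t)-x_\phi|\le a+\nu$. Define~$R_\psi(\eps)$ like~$G_\psi(\eps)$, with~$|x(t)-x_*|$ in place of~$y_*-\psi(\tx(t))$.

\begin{thm}\label{thm:tradeoff}
Let~$\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item Every sequence of controllers with accuracy~$a$ satisfies~$R_\psi(\eps)\ge\frac{2\eps}{\mu a}-a$ for every~$\psi\in\mathcal Q_\mu$.
\item The scheme of Theorem~\ref{thm:optimal} has accuracy~$a$ and satisfies~$R_\psi(\eps)\le\frac{2\eps}{\mu a}+\frac{3a}2$ for every $\mu$-strongly concave~$\psi\in\mathcal C$.
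\end{enumerate}
\end{thm}

\begin{proof}
(a) Let~$r,\nu>0$ with~$\mu r(a+2\nu)\le2\eps$. Choose the origin so that~$x_*=(r,0,\dots,0)$. Let~$s$ be a smooth convex function with~$s=0$ on~$(-\infty,-\nu]$ and~$s'=1$ on~$[0,\infty)$. Then~$\phi(x):=\psi(x)-\mu r\,s(x^1)+\eps$ is a $\mu$-strongly concave member of~$\mathcal S$, and~$\nabla\phi(0)=0$. For large~$j$, there is an undisturbed solution for~$\phi$ that eventually satisfies~$|x|\le a+\nu$. It is also a solution for~$\psi$ with~$d=\eps-\mu r\,s(x^1)$. Eventually~$0\le s(x^1)\le a+2\nu$, so~$\|d\|_{\mathrm a}\le\eps$. Hence~$R_\psi(\eps)\ge r-a-\nu$. Now let~$\nu\to0$ and~$r\to2\eps/(\mu a)$.

(b) Combine Theorem~\ref{thm:optimal}, Lemma~\ref{lem:Gamma}(c), inequality~\eqref{eq:strong}, and~$|x-\tx|\le a$.
\end{proof}

So the trade-off observed in~\cite{SD} holds for every controller. A sequence that has accuracy~$a$ for every~$a>0$ has~$R_\psi(\eps)=\infty$ for all~$\psi\in\mathcal Q_\mu$ and~$\eps>0$. This applies to exactly convergent controllers, and to the Lie bracket approximations of~\cite{DSEJ} as their frequency tends to infinity.

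\subsection{Nonconcave functions and short dither paths}

Without concavity we do not obtain the exact gain, but the global estimate survives. The next result covers the objective functions in the ISS theorems of~\cite{SD}. It does not need their assumptions of local symmetry and of a nondegenerate maximum.

\begin{thm}\label{thm:nonconcave}
Let Assumption~\ref{ass:dither} hold, and let the convex hull of~$Q$ contain~$B(0,\varrho)$ with~$\varrho>\delta$. Let~$\psi$ have a maximum~$y_*$ and a $c_1$-Lipschitz gradient, and let~$y_*-\psi\le\chi(|\nabla\psi|)$ for some~$\chi\in\mathcal K_\infty$. If~$F_0=0$ and~$d_{\mathrm u}=0$, then every trajectory exists for all~$t\ge t_0$ and satisfies
\[
\ell(t)\ \le\ \Big(9\,\ell(t_0)-\frac h\beta(t-t_0)\Big)_++\chi\Big(\frac{S}{a(\varrho-\delta)}\Big)+S+\frac2\beta,\qquad S:=2\|d\|+\kappa+\frac52c_1a^2 .
\]
\end{thm}

\begin{proof}
Existence is shown in Appendix~\ref{app:iss}. Put~$\eps:=\|d\|$. Inequality~\eqref{eq:defect} holds with~$\sigma=c_1a^2/2$, and
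\[
M_Q\ \ge\ \psi+a(\varrho-\delta)|\nabla\psi|-2c_1a^2 .
\]
Let~$r:=S/(a(\varrho-\delta))$ and~$g:=\chi(r)+S$. Where~$|\nabla\psi|\ge r$, we get~$M_Q\ge\psi+S-2c_1a^2$. Elsewhere~$\psi\ge y_*-\chi(r)$, and we get~$M_Q\ge y_*-g+S-2c_1a^2$. Since~$S-2c_1a^2=2\eps+\sigma+\kappa$, condition~\eqref{eq:H} holds, and Proposition~\ref{prop:key} applies.
\end{proof}

\begin{rem}
The choice of~$Q$ trades path length against gain. Following~\cite{Ko}, split the coordinates into~$n=\lceil N/k\rceil$ blocks of size at most~$k$. Let~$Q$ be the union of $\frac12$-nets of the unit spheres of the blocks, each with at most~$5^k$ points. Every unit vector has norm at least~$1/\sqrt n$ in some block, so we can take~$\varrho=7/(8\sqrt n)$. Let~$\delta=\varrho/2$, and let~$\psi$ be $\mu$-strongly concave. By Theorem~\ref{thm:nonconcave} and~\eqref{eq:strong}, the ultimate bound on~$|x-x_*|$ then grows with~$\|d\|$ at the asymptotic rate~$32\sqrt n/(7\mu a)$, and the dither visits at most~$n5^k$ points. This has the same form as the bound in Proposition~\ref{prop:speed}.
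\end{rem}

\subsection{Unicycle}

Consider source seeking with the kinematic unicycle
\[
\dot x\ =\ \mathrm u^1\,(\cos\vartheta,\sin\vartheta),\qquad\dot\vartheta\ =\ \mathrm u^0,\qquad\hat y\ =\ \psi(x)+d,
\]
where~$x\in\R^2$ is the position. The proof of Theorem~\ref{thm:lower} uses only that the objective function acts on the loop through~$\hat y$. It therefore remains valid for this plant.

The bound is again attained. Choose Lipschitz, $1$-periodic scalar functions~$s$ and~$\Theta$ with~$|s|\le1$ such that~$\Theta$ varies only while~$s=0$. The curve~$s\,(\cos\Theta,\sin\Theta)$ can be made to rest at the points of any finite set~$Q\subset B(0,1)$. Apply
\[
\mathrm u^0\ =\ \omega\,\Theta'(\omega t),\qquad\mathrm u^1\ =\ a\omega\,s'(\omega t)+h\,a\,s(\omega t)\,E,
\]
with~$E$ and~$\eta$ as in~\eqref{eq:law}. Then~$\vartheta=\Theta(\omega t)+\vartheta_0$ for an unknown constant~$\vartheta_0$. Put~$U:=s\,(\cos(\Theta+\vartheta_0),\sin(\Theta+\vartheta_0))$. Since~$s\,\Theta'=0$ almost everywhere, the center~$\tx=x-aU(\omega t)$ satisfies~\eqref{eq:center} with~$b=0$. The hypotheses on~$Q$ are invariant under rotations. Hence Theorems~\ref{thm:iss}(a), \ref{thm:optimal}, and~\ref{thm:nonconcave} hold for the unicycle, and its optimal gain is also~$\Gamma_\psi$. Unlike the constant turning rate in~\cite{SD}, this design turns the vehicle only at the center.

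\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Since~$z$ is a stall point, we may decrease~$\nu$ so that~$\psi\le\psi(z)+2\eps-2\nu$ on~$B:=B(z,a+2\nu)$. The function
\[
\phi_0\ :=\ \min\{\psi,\psi(z)\}+\eps-\nu
\]
is concave and maximal at~$z$. On~$B$, we have~$\phi_0-\psi=\eps-\nu-(\psi-\psi(z))_+$, and so~$|\phi_0-\psi|\le\eps-\nu$.

We approximate~$\phi_0$ by a member of~$\mathcal S$. Let~$\phi_1$ be the infimum of all affine functions that lie above~$\phi_0$ and touch it at a point of~$B$. Then~$\phi_1$ is concave, globally Lipschitz, and equal to~$\phi_0$ on~$B$. It is maximal at~$z$, because the constant~$\phi_0(z)$ is one of the affine functions. Choose~$\tau>0$ with~$\tau(a+2\nu)^2\le\nu/2$. Mollify~$\phi_1$ to obtain a smooth concave function~$\phi_2$ with bounded Hessian such that~$|\phi_2-\phi_1|\le\min\{\nu,\tau\nu^2\}/2$ on~$\R^N$. Put
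\[
\phi(x)\ :=\ \phi_2(x)-\tau|x-z|^2 .
\]
Then~$\phi\in\mathcal S$ and~$|\phi-\psi|\le\eps$ on~$B$. From~$\phi(x_\phi)\ge\phi(z)$, we get~$\tau|x_\phi-z|^2\le\phi_2(x_\phi)-\phi_2(z)\le\tau\nu^2$. Hence~$|x_\phi-z|\le\nu$.

For large~$j$, Definition~\ref{def:scheme} provides an undisturbed solution for~$\phi$ with~$\limsup_t|\tx-x_\phi|\le\nu/2$ and~$\limsup_t|\Delta|\le a$. In particular,~$x(t)\in B$ for all large~$t$. The same signals form a solution for~$\psi$ with the disturbance
\[
d(t)\ :=\ \phi(x(t))-\psi(x(t)),
\]
because~$\hat y$ is unchanged. This disturbance is bounded, $\|d\|_{\mathrm a}\le\eps$, and~$\limsup_t|\tx-z|\le2\nu$. It follows that~$G_\psi(\eps)\ge y_*-\max_{B(z,2\nu)}\psi$. We let~$\nu\to0$ and take the supremum over all stall points~$z$. The case~$\eps=0$ is trivial.\qed

\subsection{Proofs of Theorem~\ref{thm:linear} and Proposition~\ref{prop:speed}}\label{app:linear}

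For~$K\ge1$, put~$\Lambda(K):=\sqrt{\e(1+\ln K)/N}$.

\begin{lem}\label{lem:moment}
Let~$m$ be a probability measure on~$B(0,1)$ and let~$k:=\lfloor1+\ln K\rfloor$. There is a unit vector~$p$ such that
\[
\Big(K\int\langle p,q\rangle^{2k}\dd m(q)\Big)^{1/(2k)}\ \le\ \Lambda(K).
\]
\end{lem}

\begin{proof}
The mean of~$\langle p,q\rangle^{2k}$ over all unit vectors~$p$ is
\[
|q|^{2k}\,\frac{1\cdot3\cdots(2k-1)}{N(N+2)\cdots(N+2k-2)}\ \le\ \Big(\frac kN\Big)^k,
\]
where the numerator is estimated by the inequality of arithmetic and geometric means. So the integral is at most~$(k/N)^k$ for some~$p$. Finally,~$K^{1/(2k)}\le\sqrt\e$ because~$k\ge\ln K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(a) Let~$V\subset L_1(0,1)$ be the span of~$v_1,\dots,v_K$. If~$V=\{0\}$, then~\eqref{eq:corr} below holds with~$d_1=0$ and any unit vector~$p$. Otherwise, Auerbach's lemma~\cite{Wo} gives a basis~$w_1,\dots,w_n$ of~$V$, $n\le K$, such that the basis vectors and their coefficient functionals all have norm one. Then~$w:=\frac1n\sum_i|w_i|$ is a probability density, and every~$f\in V$ with~$\|f\|_{L_1}\le1$ satisfies~$|f|\le Kw$ almost everywhere.

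Apply Lemma~\ref{lem:moment} to the image of~$w(\tau)\dd\tau$ under~$U$. For every such~$f$, H\"older's inequality gives
\[
\Big|\int_0^1f\,\langle p,U\rangle\dd\tau\Big|\ \le\ \Big(\int_0^1|f|\,\langle p,U\rangle^{2k}\dd\tau\Big)^{1/(2k)}\ \le\ \Lambda(K).
\]
By the Hahn--Banach theorem, there is~$d_1\in L_\infty(0,1)$ with~$\|d_1\|\le\Lambda(K)$ and
\begin{equation}\label{eq:corr}
\int_0^1v_i\,d_1\dd\tau\ =\ \int_0^1v_i\,\langle p,U\rangle\dd\tau,\qquad i=1,\dots,K.
\end{equation}
Let~$d_0$ be the periodic extension of~$\eps d_1/\Lambda(K)$. Put~$r:=\eps/(\mu a\Lambda(K))$ and
\[
\phi(x)\ :=\ \psi(x)+\mu r\,\langle p,x-x_*-rp\rangle .
\]
Then~$\phi\in\mathcal Q_\mu$ and~$x_\phi=x_*+rp$. Moreover,~$(\phi-\psi)(x_\phi+aU)=\mu ra\langle p,U\rangle$. By~\eqref{eq:corr}, the right-hand sides of~\eqref{eq:avg} for~$(\phi,0)$ and for~$(\psi,d_0)$ agree at all points with~$\bar x=x_\phi$. One of these points is an equilibrium for~$(\phi,0)$, because the loop is unbiased. It is then an equilibrium for~$(\psi,d_0)$ with~$|\bar x-x_*|=r$.

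(b) Put~$W:=\int_0^1vU^\top\dd\tau$. For the loop~\eqref{eq:SD}, the $\bar x$-component of~\eqref{eq:avg} is
\[
\dot{\bar x}\ =\ -\mu W(\bar x-x_*)-\frac{\mu a}2\int_0^1v\,|U|^2\dd\tau+\frac1a\int_0^1v\,d_0\dd\tau ,
\]
and for each~$\bar x$ the filter equation has an equilibrium. The loop is unbiased if and only if the middle term vanishes. If~$W$ is singular, there are equilibria arbitrarily far from~$x_*$ for~$d_0=0$. Otherwise put~$\tilde v:=W^{-1}v$. The largest value of~$|\bar x-x_*|$ at an equilibrium with~$\|d_0\|\le\eps$ is~$\gamma\eps/(\mu a)$, where
\[
\gamma\ :=\ \max_{|p|=1}\int_0^1|\langle p,\tilde v\rangle|\dd\tau\ \ge\ \frac{\lambda_N}N\int_0^1|\tilde v|\dd\tau\ \ge\ \frac{\lambda_N}N\int_0^1\langle\tilde v,U\rangle\dd\tau\ =\ \lambda_N .
\]
The first inequality follows by averaging over~$p$. The last equality holds because~$\int_0^1\tilde vU^\top\dd\tau$ is the identity matrix.

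For sharpness, take a sequence of dithers with~$U(\tau+\frac12)=-U(\tau)$ whose distributions converge weakly to the uniform measure on the unit sphere. Such dithers are obtained by resting at the points of fine symmetric finite sets and moving quickly between them. Put~$v:=NU$. These loops are unbiased, $W$ tends to the identity, and~$\gamma\to\lambda_N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Let the path lie in~$B(z,a)$. Choose~$P$ points~$x_i$ on it such that every point of the path is within~$a/\sqrt N$ of one of them. Apply Lemma~\ref{lem:moment} with~$K=P$ to the uniform measure on the points~$(x_i-z)/a$. This gives a unit vector~$p$ with~$|\langle p,x_i-z\rangle|\le a\Lambda(P)$ for all~$i$. Hence, on~$J$,
\[
|\langle p,x(t)-z\rangle|\ \le\ a\Lambda(P)+\frac a{\sqrt N}\ \le\ 3a\sqrt{\frac{1+\ln P}N}.
\]
Put~$r:=\frac{\eps}{3\mu a}\sqrt{N/(1+\ln P)}$. The two functions~$\phi\pm\mu r\langle p,\cdot-z\rangle$ belong to~$\mathcal Q_\mu$ and have the maximizers~$x_\phi\pm rp$. At least one of these points has distance~$r$ or more from~$z$. Let~$\psi$ be the corresponding function and put~$d:=\phi(x)-\psi(x)$. Then~$\hat y$ is unchanged, and on~$J$ we have~$|d|\le\eps$ and~$|x-x_*|\ge r-a$.
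\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

Assumption~\ref{ass:dither} is invariant under time shifts, so we may take~$t_0=0$. Put
\[
T:=1/\omega,\qquad\zeta:=\eta-\eps-\sigma,\qquad D:=\zeta-\psi(\tx),\qquad\bar y:=y_*-g .
\]
Note that~$hT\le\delta/4\le1/4$ and~$\dot\zeta=\dot\eta\ge-h/\beta$. Condition~\eqref{eq:H} at a maximizer of~$\psi$ gives~$g\ge2\eps+\sigma$.

The first lemma says that the value at the center cannot stay far below the filter state.

\begin{lem}\label{lem:below}
For all times~$s\in[0,t]$, we have~$\e^{\beta D(s)}\le2+\e^{\beta D(0)-hs/2}$.
\end{lem}

\begin{proof}
Write~$z:=\beta(\hat y-\eta)$, so that~$E=\e^z$. By~\eqref{eq:defect} and~$\psi(x)\ge\hat y-\eps$,
\[
\langle\nabla\psi(\tx),x-\tx\rangle\ \ge\ \psi(x)-\psi(\tx)-\sigma\ \ge\ D+z/\beta .
\]
With~\eqref{eq:center} and~\eqref{eq:small}, we obtain
\[
\beta\dot D\ \le\ h(\e^z-1)-h\,\e^z(\beta D+z)+\frac h2\ =\ h\Big(\e^z(1-\beta D-z)-\frac12\Big).
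\]
As a function of~$z\in\R$, the term~$\e^z(1-\beta D-z)$ has the maximum~$\e^{-\beta D}$, attained at~$z=-\beta D$. Hence~$Y:=\e^{\beta D}$ satisfies~$\dot Y\le h(1-Y/2)$, and the claim follows.
\end{proof}

The second lemma says that the filter state rises whenever a sufficiently good point is within reach.

\begin{lem}\label{lem:rise}
Let~$[s,s+T]\subset[0,t]$ and~$M_Q(\tx(s))\ge\eta(s)+\eps+\frac1\beta\ln\frac4\theta$. Then~$\eta(s+T)\ge\eta(s)+hT/\beta$.
\end{lem}

\begin{proof}
For~$s'\in[s,s+T]$, the filter equation gives
\begin{equation}\label{eq:mass}
I(s')\ :=\ \int_s^{s'}hE\dd\tau\ =\ h(s'-s)+\beta\big(\eta(s')-\eta(s)\big).
\end{equation}
So we have to show that~$I(s+T)\ge2hT$. Suppose that this fails. Since~$I$ is increasing, we get on the whole interval
\[
|\tx(s')-\tx(s)|\ \le\ a\,I(s')+ahT\ \le\ \delta a,\qquad\beta\big(\eta(s')-\eta(s)\big)\ \le\ I(s')\ \le\ \tfrac12 .
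\]
Let~$q\in Q$ attain the maximum in~$M_Q(\tx(s))$. We have~$U(\omega s')=q$ on a set of times of measure at least~$\theta T$. At these times,~$\psi(x(s'))\ge M_Q(\tx(s))$, and therefore~$E\ge(4/\theta)\,\e^{-1/2}\ge2/\theta$ almost everywhere. This yields~$I(s+T)\ge2hT$, a contradiction.
\end{proof}

We now combine the two lemmas. Put~$D_0:=D(0)_+$ and~$t_1:=2\beta D_0/h$. We claim that
\begin{equation}\label{eq:claim}
\min\{\zeta(t),\psi(\tx(t))\}\ \ge\ \min\Big\{\zeta(0)-4D_0+\frac{ht}\beta,\ \bar y\Big\}-\frac2\beta .
\end{equation}

\emph{Case~$t<t_1$.} Here~$ht/\beta\le2D_0$, and so~$\zeta(t)\ge\zeta(0)-2D_0$. Lemma~\ref{lem:below} gives~$\beta D(t)\le\ln3+\beta D_0-ht/2$. Hence
\[
\psi(\tx(t))\ =\ \zeta(t)-D(t)\ \ge\ \zeta(0)-D_0-\frac{ht}{2\beta}-\frac{\ln3}\beta\ \ge\ \zeta(0)-2D_0-\frac{\ln3}\beta .
\]
Since~$-2D_0\ge-4D_0+ht/\beta$, this proves~\eqref{eq:claim}.

\emph{Case~$t\ge t_1$.} Lemma~\ref{lem:below} gives
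\begin{equation}\label{eq:above}
\psi(\tx(s))\ \ge\ \zeta(s)-\frac{\ln3}\beta\qquad\text{for all }s\in[t_1,t].
\end{equation}
Let~$[s,s+T]\subset[t_1,t]$. Suppose first that~$\zeta(s)\le\bar y+(\ln3)/\beta$. Then~\eqref{eq:H} and~\eqref{eq:above} imply
\[
M_Q(\tx(s))\ \ge\ \zeta(s)-\frac{\ln3}\beta+2\eps+\sigma+\kappa\ =\ \eta(s)+\eps+\frac1\beta\ln\frac4\theta .
\]
By Lemma~\ref{lem:rise},~$\zeta(s+T)\ge\zeta(s)+hT/\beta$. In the opposite case,~$\zeta(s+T)\ge\zeta(s)-hT/\beta\ge\bar y$. By induction,
\[
\zeta(t_1+kT)\ \ge\ \min\{\zeta(t_1)+khT/\beta,\ \bar y\}
\]
for all integers~$k\ge0$ with~$t_1+kT\le t$. On the remaining part of a period, we use~$\dot\zeta\ge-h/\beta$. Together with~$\zeta(t_1)\ge\zeta(0)-2D_0$ and~$ht_1/\beta=2D_0$, this gives
\[
\zeta(t)\ \ge\ \min\Big\{\zeta(0)-4D_0+\frac{ht}\beta,\ \bar y\Big\}-\frac{2hT}\beta .
\]
Since~$2hT+\ln3\le2$, inequality~\eqref{eq:claim} follows from~\eqref{eq:above}.

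It remains to express~\eqref{eq:claim} in terms of~$\ell$. We have~$D_0\le2\ell(0)$ and~$y_*-\zeta(0)\le\ell(0)+\eps+\sigma\le\ell(0)+g$. Since~$\eta\ge\zeta$, both~$y_*-\psi(\tx(t))$ and~$y_*-\eta(t)$ are at most~$(9\ell(0)-ht/\beta)_++g+2/\beta$. Finally,~\eqref{eq:filter} gives~$\e^{\beta\eta(t)}\le\e^{\beta\eta(0)-ht}+\e^{\beta(y_*+\eps)}$. Thus
\[
\eta(t)-y_*\ \le\ \max\{\ell(0)-ht/\beta,\ \eps\}+(\ln2)/\beta,
\]
which is also below the required bound.\qed

\subsection{Proof of Theorem~\ref{thm:iss}}\label{app:iss}

\emph{Existence for~$b=0$.} The closed loop is measurable in time and locally Lipschitz in the state. Equation~\eqref{eq:filter} gives
\[
\eta(t_0)-h(t-t_0)/\beta\ \le\ \eta(t)\ \le\ \max\{\eta(t_0),\ y_*+\|d\|\}.
\]
The identity in~\eqref{eq:mass} holds on every interval. By~\eqref{eq:center}, the path of~$\tx$ on~$[t_0,t]$ therefore has length at most~$a\big(h(t-t_0)+\beta(\eta(t)-\eta(t_0))\big)$. So there is no escape in finite time. This argument does not use concavity.

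\emph{Condition~\eqref{eq:H}.} By concavity,~\eqref{eq:defect} holds with~$\sigma=0$. Let~$\eps\ge0$ be such that~$g:=\Gamma_\psi(\alpha(\eps))$ is finite. We verify~\eqref{eq:H} for this~$g$. Put~$\bar y:=y_*-g$, and note that~$\bar y<y_*$ by Lemma~\ref{lem:Gamma}(a).

For given~$x$, let~$x'$ maximize~$\psi$ on~$B(x,a)$. Choose~$q\in Q$ with~$|x+aq-x'|\le\delta a$. By~\eqref{eq:kkt} with~$\mu=0$, we have~$a|\nabla\psi(x')|\le M(x)-\psi(x)$, and this is trivially true if~$x'=x_*$. Hence
\begin{equation}\label{eq:MQ}
M_Q(x)\ \ge\ \min_{|r|\le2\delta a}\psi(x'+r)\ \ge\ M(x)-2\delta a|\nabla\psi(x')|-2c_1\delta^2a^2\ \ge\ Z(x),
\end{equation}
where
\[
Z\ :=\ (1-2\delta)M+2\delta\psi-2c_1\delta^2a^2
\]
is concave and continuous.

If~$\psi(x)<\bar y$, then~$x$ is not an $\alpha(\eps)$-stall point. In this case
\[
Z(x)\ \ge\ \psi(x)+2(1-2\delta)\,\alpha(\eps)-2c_1\delta^2a^2\ =\ \psi(x)+2\eps+\kappa .
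\]
Every point with~$\psi=\bar y$ is a limit of points with~$\psi<\bar y$, as one sees by prolonging the ray from~$x_*$. So~$Z\ge\bar y+2\eps+\kappa$ on the level set~$\{\psi=\bar y\}$. Since the superlevel sets are compact, every point with~$\psi>\bar y$ lies on a segment between two points of this level set. By concavity of~$Z$, the same inequality holds there. In view of~\eqref{eq:MQ}, this proves~\eqref{eq:H}.

\emph{Part~(a).} If~$\Gamma_\psi(\alpha(\|d\|))=\infty$, only existence is claimed. Otherwise, apply Proposition~\ref{prop:key} with~$\eps=\|d\|$ and~$b=0$.

\emph{Part~(b).} Let~$\Omega$ be the compact set on which~$y_*-\psi\le9\rho+\Gamma_\psi(\alpha(\eps))+2/\beta+1$. Put
\[
b_0\ :=\ \eps_{\mathrm u}+\max_{\Omega+B(0,a)}|F_0|,\qquad h_0\ :=\ \max\Big\{\frac{b_0}a,\ 2\beta\,b_0\max_\Omega|\nabla\psi|\Big\}.
\]
Let~$h\ge h_0$. As long as~$\tx\in\Omega$, the conditions on~$b$ in~\eqref{eq:small} hold, and Proposition~\ref{prop:key} at noise level~$\|d\|$ gives~\eqref{eq:iss}. This estimate keeps~$\eta$ bounded and keeps~$\tx$ in a compact subset of the interior of~$\Omega$. Hence the trajectory exists for all~$t\ge t_0$, and~\eqref{eq:iss} holds throughout.\qed

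\end{document}
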